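# One Agent per Mechanism: Asymptotic Minimax Regret of Federated Causal Bandits without Cluster Separation on Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study federated causal bandits in which $M$ agents run linear causal models on a common graph, and every mechanism groups the agents into its own unknown subset-level clusters. The existing guarantee requires these clusters to be well separated. We determine what collaboration is worth when they need not be. Consider graphs with $N$ nodes and in-degree $D\ge3$, at most $r\ge 2$ clusters per node, at most $A\ge D$ admissible interventions, total effects at most one, and noise scale $\sigma\le 1/(2N)$. If $N$ is large enough in terms of $A$, $D$ and $r$, then for every $M$ the minimax regret as $T\to\infty$ is

$$\sigma\sqrt{NT}\,\min\big\{M\sqrt D,\ M+\sqrt{NDM}\big\},$$

up to a factor polynomial in $r$ and $\log A$. Up to this factor, collaboration is useless in the worst case until there is one agent per mechanism, even with two clusters per node. It then saves a factor $\sqrt{M/N}$, and it saturates at $M=ND$. Our algorithm fits all mechanisms jointly. It needs no separation, no eigenvalue condition and no knowledge of the subsets, but it is not computationally efficient.

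## 1 INTRODUCTION

In a causal bandit [Lattimore et al., 2016], a learner repeatedly intervenes on a causal graph, observes its variables, and tries to maximize a target variable. Feng and Chen [2023] developed the combinatorial version with linear mechanisms. Wu et al. introduced its federated form, FedCCB, for agents who share a graph but differ in their causal influences. Their key modeling idea is that similarity is local: two agents may agree on some incoming weights of one node and disagree elsewhere.

Their algorithm first recovers the clusters by pairwise tests and then pools data within them. Recovery takes a number of rounds proportional to $1/\gamma^2$, where $\gamma$ is the smallest distance between clusters. The guarantee is therefore vacuous when $\gamma$ is of order $T^{-1/2}$, and no agent can check beforehand that this is not so. This raises a basic question: *how much can agents gain from subset-level clusters when nothing is promised about their separation?*

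One might hope that undetectable differences are also harmless. On a causal graph they are not. The noise of $N$ mechanisms adds up to order $\sqrt N$ at the target, whereas small differences in their weights can add up to order $N$. A population can look homogeneous at every node and still consist of agents who need different interventions.

We answer the question for large graphs with few admissible interventions, under the conditions stated in the abstract. In units of $\sigma\sqrt{NT}$, and up to factors polynomial in $r$ and $\log A$, the minimax regret per agent is as follows.

| Number of agents | Regret per agent | Also attained by |
|---|---|---|
| $M\le N$ | $\sqrt D$ | agents who never communicate |
| $N\le M\le ND$ | $\sqrt{ND/M}$ | |
| $M\ge ND$ | $1$ | agents who are told all cluster centers |

Our contributions are the following.

- **A lower bound** (Theorem 4.2). It holds with two clusters per node and unlimited communication, once $N$ exceeds a polynomial in $D$. It also holds when every single node may be intervened on.
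- **A matching algorithm** (Theorem 4.1), Federated Joint Elimination (FedJE). It applies to every directed acyclic graph (DAG) in the class and uses $O(\log^2A)$ communication rounds.
- **A way to collaborate without clustering.** FedJE never assigns an agent to a cluster. It fits all mechanisms at once against tests aimed at the reward, and it learns from the population which interventions need more exploration.

## 2 PROBLEM FORMULATION

**Causal Models.** The agents share a known DAG with node set $\mathcal V$, where $|\mathcal V|=N$, with in-degree at most $D$ and target $Y$. They also share a set $\mathcal A$ of at most $A$ admissible interventions, where $A\geq 2$. Each intervention fixes some non-target nodes to values in $[0,1]$. For example, $\mathcal A$ may consist of all $K$-subsets of a list of manipulable variables.

In the model of agent $m\in[M]$, every node that is not fixed obeys the *mechanism*

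$$X=\theta_{m,X}\cdot \mathbf{Pa}(X)+\eta_X,\qquad \theta_{m,X}\in[0,1]^{|\mathbf{Pa}(X)|}.$$

All variables lie in $[0,1]$. Given the earlier nodes in a topological order, $\eta_X$ is zero-mean and $\sigma$-sub-Gaussian. Its law may depend on those nodes, as in binary linear models, but not on the round. Given the interventions, samples are independent across agents and rounds. We pad all parent vectors with zeros to length $D$.

**Assumption 2.1** (Bounded total effects). For every agent and node $X$, the sum over directed paths from $X$ to $Y$ of the product of their weights is at most one.

This holds, for instance, if the incoming weights of each node sum to at most one.

**Assumption 2.2** (Subset-level clusters). The parents of each node $X$ are partitioned into subsets. For each subset, the agents are partitioned into clusters, and agents in a cluster have equal weights on that subset. Summed over the subsets of $X$, there are at most $r$ clusters.

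Neither the subsets nor the clusters are known, and different clusters may be arbitrarily close. The upper bound uses only the consequence that $U_X:=\operatorname{span}\{\theta_{m,X}:m\in[M]\}$ has dimension at most $r$.

**The FedCCB Setting.** In round $t$, agent $m$ chooses $a_m(t)\in\mathcal A$ and observes all variables. With $\mu_m(a)=\mathbb E[Y_m\mid do(a)]$, the regret is

$$R(T)=\mathbb E\sum_{t\le T}\sum_{m\le M}\Big(\max_{a\in\mathcal A}\mu_m(a)-\mu_m(a_m(t))\Big).$$

An algorithm is given the graph, $\mathcal A$, $r$, $\sigma$ and $T$, and may pool all observations. We write $R^*(T)$ for the minimax regret over this class.

The letters $c$ and $C$ denote positive absolute constants. The symbols $O(1)$ and $o(\cdot)$ refer to $T\to\infty$ with the other parameters fixed, uniformly over the class.

## 3 METHODOLOGY

FedJE is an elimination algorithm with a deterministic schedule. Set

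$$\Lambda=\log(2A),\qquad \rho^2=\min\Big\{D,\ r+\frac{r^2\log(2r)\,ND}{M}\Big\},\qquad \epsilon_j=2^j\rho\,\Lambda^{3/2}\sigma\sqrt{N/T}.$$

Let $J=\lceil\log_2A\rceil+C_0$, where $C_0$ is a large absolute constant.

### 3.1 INDEPENDENT ELIMINATION PHASE

Each agent keeps an active set $\mathcal A_m$, initially $\mathcal A$, and plays only active interventions. Levels run from the smallest $j$ with $\epsilon_j\ge1$ down to $j=0$. At level $j$, the agent estimates $\mu_m$ on $\mathcal A_m$ and keeps the interventions whose estimate is within $\epsilon_j$ of the largest. After level $0$, it plays any active intervention.

Levels $j\ge J$ use sample means of $Y$ and no communication. Such a level cycles through $\mathcal A_m$ for $An_j$ rounds, where

$$n_j=\lceil 32N\sigma^2\epsilon_j^{-2}\log(2A4^j)\rceil .$$

### 3.2 LINEARIZATION

After level $J$, each agent runs a pilot of $3A\lceil T^{0.9}\rceil$ rounds, described in Appendix B. All later exploration is done in batches. A *design* is a distribution $\pi_m$ on $\mathcal A_m$ with all weights at least $1/(2A)$. A *batch of size $n$* lasts $n+A$ rounds, and agent $m$ plays each $a\in\mathcal A_m$ at least $\lceil n\pi_m(a)\rceil$ times in it. Write $s=\sigma\sqrt{3/n}$.

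**Lemma 3.1** (Gaussian linear model). *For any active sets, with probability $1-o(1)$, the pilot produces numbers $c_m(a)$, weights $w_{m,X}(a)\in[0,1]$ and features $\phi_{m,X}(a)\in\mathbb R^D$ with two properties.*

*(i) The quantity $\bar\mu_m(a):=c_m(a)+\sum_Xw_{m,X}(a)\,\phi_{m,X}(a)\cdot\theta_{m,X}$ is within $NT^{-0.6}$ of $\mu_m(a)$ for all $a\in\mathcal A_m$.*

*(ii) A batch of size $n=\Theta(T)$ can be converted into data whose law is within total variation $o(1)$ of*

$$y_{m,X}=F_{m,X}\theta_{m,X}+g_{m,X}\in\mathbb R^{\mathcal A_m}.\tag{1}$$

*Here row $a$ of $F_{m,X}$ is $\sqrt{\pi_m(a)}\,\phi_{m,X}(a)^\top/s$, and the $g_{m,X}$ are independent standard Gaussian vectors.*

### 3.3 COLLABORATIVE LEARNING PHASE

We now work in model (1), and drop the index $X$ to denote vectors stacked over all nodes. For a tuple $W=(W_X)_X$ of subspaces of $\mathbb R^D$, let $P^W_{m,X}$ be the orthogonal projector onto $F_{m,X}W_X$. Define a test vector and a leverage by

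$$\psi_m^W(a)=\Big(\frac{w_{m,X}(a)\,P^W_{m,X}e_a}{\sqrt{N\pi_m(a)}}\Big)_{X\in\mathcal V},\qquad \ell_m^W(a)=\frac1N\sum_X\frac{P^W_{m,X}(a,a)}{\pi_m(a)}.$$

Directly from these definitions,

$$\|\psi_m^W(a)\|^2\le\ell_m^W(a),\qquad \sum_a\pi_m(a)\,\ell_m^W(a)\le\max_X\dim W_X,\tag{2}$$

and, whenever $u_X\in W_X$ for all $X$,

$$\langle\psi_m^W(a),F_mu\rangle=\frac1{s\sqrt N}\sum_Xw_{m,X}(a)\,\phi_{m,X}(a)\cdot u_X.\tag{3}$$

A *pass* takes two batches with the same designs. It returns estimates $\hat\mu_m(a)$ and sets $\mathcal F_m\subset\mathcal A_m$ of *flagged* interventions, whose estimates are not trusted.

**Solo Pass** (used if $\rho^2=D$). Each agent fits each $\theta_{m,X}$ by least squares and substitutes the fit into $\bar\mu_m$. It flags $a$ if $\ell_m^W(a)>4D$, where every $W_X=\mathbb R^D$.

**Joint Pass** (used otherwise). The server takes three steps.

*Step 1: fit.* Using the first batch, define

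$$\mathcal T(\theta')=\sup_W\ \sum_m\ \max_{a:\ \ell_m^W(a)\le9r}\big\langle\psi_m^W(a),\,y_m-F_m\theta'_m\big\rangle^2 .$$

The supremum is over tuples with all $\dim W_X\le2r$, and an empty maximum is zero. Consider the $\theta'$ for which $\{\theta'_{m,X}\}_m$ spans at most $r$ dimensions at each node. Choose one, $\hat\theta$, that minimizes $\mathcal T$ up to an additive $1$. Substituting it into $\bar\mu_m$ gives $\tilde\mu_m$.

*Step 2: list candidate flags.* For each node $X$, take the cover $\mathcal N_X$ of Lemma A.1 for the matrices $F_{m,X}$, with uniform weights and radius $1/(8A^2)$. Let $q=64A^5$. A list of $q$ pairs $(X_i,W_i)$ with $W_i\in\mathcal N_{X_i}$ defines

$$\tilde\ell_m(a)=\frac1q\sum_{i\le q}\frac{P^{W_i}_{m,X_i}(a,a)}{\pi_m(a)},\qquad \mathcal F_m=\{a:\tilde\ell_m(a)>8r\}.$$

Let $\mathfrak F$ be the collection of all families $(\mathcal F_m)_m$ obtained in this way.

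*Step 3: select and clip.* From the second batch $y'$, form the unbiased estimates

$$\check\mu_m(a)=c_m(a)+s\sum_X\frac{w_{m,X}(a)\,y'_{m,X}(a)}{\sqrt{\pi_m(a)}}.$$

Add independent Gaussian noise to make their variance exactly $2As^2N$. With the functions $h_I$ of Lemma A.2, choose the family in $\mathfrak F$ that minimizes

$$\sum_mh_{\mathcal A_m\setminus\mathcal F_m}\Big(\frac{\tilde\mu_m-\check\mu_m}{s\sqrt N}\Big).$$

Obtain $\hat\mu_m(a)$ by clipping $\tilde\mu_m(a)$ to the interval $\check\mu_m(a)\pm As\sqrt N$.

Step 1 is accurate wherever the leverage is small for a certain tuple of subspaces that depends on the unknown truth. Steps 2 and 3 locate the remaining errors without identifying that tuple.

**Lemma 3.2** (One pass). *There is $N_0=N_0(A,D,r)$ such that, for $N\ge N_0$, a pass in model (1) satisfies $\pi_m(\mathcal F_m)\le1/4$ for every $m$, and*

$$\mathbb E\sum_m\max_{a\in\mathcal A_m\setminus\mathcal F_m}\big(\hat\mu_m(a)-\bar\mu_m(a)\big)^2\le C\Lambda\,s^2NM\rho^2 .$$

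*The solo pass satisfies this for every $N$.*

The levels $j<J$ combine several passes by reweighting.

**Algorithm 1** Collaborative level $j<J$

1. Set $k=\lfloor\log_{4/3}A\rfloor+1$ and $n=\lfloor T2^{-j}/(16k)\rfloor$. Give weight one to every active intervention of every agent.
2. Repeat $k$ times:
   - Let $\pi_m$ be the average of the normalized weights and the uniform distribution on $\mathcal A_m$.
   - Run a pass with batches of size $n$.
   - Double the weight of every flagged intervention.
3. For each $(m,a)$, output the estimate from the first pass that did not flag it.

## 4 THEORETICAL RESULTS

**Theorem 4.1** (Regret upper bound). *Let Assumptions 2.1 and 2.2 hold, and let $N\ge N_0(A,D,r)$. For every $M\geq1$ and $\sigma>0$, FedJE uses $O(\Lambda^2)$ communication rounds and has regret*

$$R(T)\le C\Lambda^{5/2}\sigma\sqrt{NT}\,\min\Big\{M\sqrt D,\ M\sqrt r+r\sqrt{\log(2r)\,NDM}\Big\}+o(\sqrt T).$$

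*If $\rho^2$ is set to $D$, the bound with $M\sqrt D$ holds for every $N$ and without communication.*

The proof is in Appendix D. If the cluster centers and subsets were known, the solo pass could take $W_X$ to be the span of the centers and flag at $4r$. The same proof would then give $C\Lambda^{5/2}\sigma M\sqrt{rNT}+o(\sqrt T)$ for every $M$. FedJE matches this, up to a constant, once $M\ge r\log(2r)\,ND$.

**Comparison to Prior Methods.** The bound stated by Wu et al. for FedSCuB has a leading term proportional to $\sqrt{MT}$, plus a term proportional to $M/(\lambda_c\gamma^2)$. Here $\lambda_c$ is a lower bound on the eigenvalues of the parents' second-moment matrices. Theorem 4.1 involves neither $\gamma$ nor $\lambda_c$. The next theorem shows that no bound proportional to $\sqrt{MT}$ holds uniformly in $\gamma$.

### 4.1 LOWER BOUND FOR A CHAIN OF MECHANISMS

**Theorem 4.2** (Regret lower bound). *Let $D\ge3$, let $N\ge N_1(D)$ for a fixed polynomial $N_1$, let $M\ge1$, and let $\sigma\le1/(2N)$. There is a graph with $D-1$ admissible interventions on which, for all large $T$, every algorithm has*

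$$R(T)\ge c\,\sigma\sqrt{NT}\,\min\big\{M\sqrt D,\ M+\sqrt{NDM}\big\}$$

*on some instance. The instance satisfies Assumption 2.1 and has one subset and at most two clusters per node. The same bound holds on a graph where $do(X=1)$ is admissible for every node $X\neq Y$.*

The proof is in Appendix E. Each agent has a hidden best intervention, and its cluster at every node is chosen to favor that intervention slightly.

**Corollary 4.3** (Minimax regret). *Let $A\ge D\ge3$, $r\ge2$, $N\ge\max\{N_0,N_1\}$ and $\sigma\le1/(2N)$. For every $M\geq1$, put $\Psi=\sigma\sqrt N\min\{M\sqrt D,\ M+\sqrt{NDM}\}$. Then*

$$c\,\Psi\le\liminf_{T\to\infty}\frac{R^*(T)}{\sqrt T}\le\limsup_{T\to\infty}\frac{R^*(T)}{\sqrt T}\le C\,r\sqrt{\log(2r)}\,\log^{5/2}(2A)\,\Psi .$$

*Remark 4.4.* For $M\le N$, the restriction to few interventions can be removed. If every single node may be set to one, the final sentences of the two theorems give minimax regret $\sigma M\sqrt{NDT}$ up to a factor $\log^{5/2}N$, under the conditions of Theorem 4.2.

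*Remark 4.5.* In the hard instances, the two clusters at any chain node generate laws within Kullback–Leibler divergence $O(D/N)$ over an agent's entire horizon. A pairwise test at that node therefore has almost no power, however many agents there are.

## 5 RELATED WORK

**Causal Bandits.** The closest work is that of Wu et al., from which we take the model and the idea of subset-level clusters. It builds on Feng and Chen [2023]. Restricting interventions to manipulable variables follows Lee and Bareinboim [2019].

**Clustered and Multi-Task Bandits.** Gentile et al. [2014] and Blaser et al. [2024] cluster whole parameter vectors under a separation condition. Ghosh et al. [2021] adapt to an unknown separation. For $M$ linear bandits of dimension $d$ and joint rank $k$, Hu et al. [2021] prove regret $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$. Yang et al. [2022] obtain $\tilde O(Mk\sqrt T+d\sqrt{kMT})$ on the unit ball. All of these concern a single mechanism. In our setting, the stacked parameters have rank up to $rN$ and enter the reward nonlinearly, so these results do not give the dependence on $N$.

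**Techniques.** Step 1 is a minimum-distance estimator in the spirit of Yatracos [1985]. Step 2 uses Maurey's empirical method [Pisier, 1981], and Step 3 uses a deconvolution kernel [Stefanski and Carroll, 1990]. The reweighting in Algorithm 1 is that of Clarkson [1995]. The lower bound uses information percolation [Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020].

## 6 CONCLUSION AND LIMITATIONS

On large graphs with few interventions, and without separation, $M$ agents with subset-level clusters learn as well as $M/N$ agents per mechanism would suggest: the gain over independent learning is $\sqrt{M/N}$, between the limits $1$ and $\sqrt D$.

The result is asymptotic in $T$ and assumes exact equality within clusters. The deconvolution step gives no polynomial bound on $N_0$. The dependence on $r$ is not shown to be tight, and FedJE is not computationally efficient. The rate for $M>N$ remains open when the number of interventions is comparable to $N$ or larger.

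## References

E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

E. Blaser, C. Li, and H. Wang. Federated linear contextual bandits with heterogeneous clients. In *AISTATS*, 2024.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

S. Feng and W. Chen. Combinatorial causal bandits. In *AAAI*, 2023.

C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. In *ICML*, 2014.

A. Ghosh, A. Sankararaman, and K. Ramchandran. Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902, 2021.

D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.

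J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. In *ICML*, 2021.

F. Lattimore, T. Lattimore, and M. Reid. Causal bandits: Learning good interventions via causal inference. In *NeurIPS*, 2016.

S. Lee and E. Bareinboim. Structural causal bandits with non-manipulable variables. In *AAAI*, 2019.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wu, W. Chen, Z. Xu, and F. Kong. Federated combinatorial causal bandits with heterogeneous causal influences.

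J. Yang, Q. Lei, J. Lee, and S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

# APPENDIX

Appendix A collects three technical lemmas. Appendices B and C prove Lemmas 3.1 and 3.2. Appendices D and E prove Theorems 4.1 and 4.2. We use Dudley's entropy bound and Gaussian concentration in their standard forms [Vershynin, 2018].

## A TECHNICAL LEMMAS

**Lemma A.1** (Covering projectors). *Let $F_1,\dots,F_M$ have $D$ columns and at most $A$ rows, and let $\sum_m\lambda_m^2=1$. For a subspace $W\subset\mathbb R^D$ with $\dim W\le2r$, let $P_m^W$ be the orthogonal projector onto $F_mW$. Put $v=rD\log(2r)$. For $0<\epsilon\le1$, these subspaces have an $\epsilon$-cover of log-cardinality at most $Cv\log(2A/\epsilon)$ in the pseudometric*

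$$\Big(\sum_m\lambda_m^2\|P_m^W-P_m^{W'}\|_F^2\Big)^{1/2}.$$

*Proof.* We use two published facts.

- Sets $\{x:p_x(\beta)>0\}$, where each $p_x$ is a polynomial of degree at most $\Delta$ in $\beta\in\mathbb R^k$, have VC dimension at most $Ck\log(2\Delta)$ [Anthony and Bartlett, 1999, Chapter 8].
- A class of $[-1,1]$-valued functions of pseudo-dimension $v'\geq1$ has $L^2$ covering numbers at most $(C/\epsilon)^{Cv'}$ under every probability measure [Haussler, 1992].

For $B\in\mathbb R^{D\times2r}$, set $H_m=F_mB$. Consider the function that maps $(m,a,b)$ to entry $(a,b)$ of $H_m(H_m^\top H_m+I)^{-1}H_m^\top$. It takes values in $[-1,1]$. After multiplying by the positive determinant, comparing a value with a threshold is one polynomial inequality of degree at most $4r$ in $B$. So this class has pseudo-dimension at most $Cv$.

Replacing $B$ by $tB$ and letting $t\to\infty$ shows that all the projectors lie in the closure of the class. Apply the covering bound at radius $\epsilon/(2A)$, with the measure that spreads mass $\lambda_m^2$ evenly over the entries for agent $m$. Then move each center to a projector in its ball. ∎

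**Lemma A.2** (Deconvolution). *For a nonempty index set $I$ with $|I|\le A$, let*

$$f_I(x)=\min\Big\{4A^2,\ \max_{a\in I}x_a^2\Big\},$$

*and let $\xi$ have independent $\mathcal N(0,2A)$ coordinates. There is a function $h_I$, bounded by a constant $B_A$ depending only on $A$, such that $|\mathbb E\,h_I(x-\xi)-f_I(x)|\le1$ for all $x$.*

*Proof.* Take a real kernel $\kappa$ with integral one and a smooth, compactly supported Fourier transform. Since $f_I$ is Lipschitz, we can rescale $\kappa$ so that $|f_I*\kappa-f_I|\le1$. Divide the transform of $\kappa$ by the characteristic function of $\xi$. The result is the transform of a real Schwartz function $\kappa'$. Then $h_I=f_I*\kappa'$ is bounded, and $\mathbb E\,h_I(x-\xi)=(f_I*\kappa)(x)$. ∎

The last lemma is a case of the bounds of Polyanskiy and Wu [2020] and Abbe and Boix-Adserà [2020]. We include the short proof.

**Lemma A.3** (Information percolation). *Let $\zeta_1,\dots,\zeta_d$ be independent uniform signs, and let $\delta<1/2$. For each unordered pair $\{u,v\}$, observe $Q'$ conditionally independent Bernoulli variables with mean $\frac12+\delta\zeta_u\zeta_v$. If $4\delta^2Q'\le1/(2d)$, then for $u\ne v$,*

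$$\mathbb E\big[\mathbb E[\zeta_u\zeta_v\mid\text{data}]^2\big]\le1/d.$$

*Proof.* Consider one observation, of a product $\chi$. Given all the others, let $b$ be the mean of $\chi$, and let $\kappa$ be its covariance with $\zeta_u\zeta_v$. The observation increases the expected squared posterior mean by $4\delta^2\kappa^2/(1-4\delta^2b^2)$. Revealing $\chi$ with probability $4\delta^2$ instead increases it by $4\delta^2\kappa^2/(1-b^2)$, which is at least as large. (Both increases are zero if $b^2=1$.)

Make this replacement for every observation in turn. The quantity in question is then at most the probability that revealed pairs connect $u$ to $v$. Each pair is revealed with probability $p\le1/(2d)$. Counting paths bounds the connection probability by $\sum_{l\ge1}d^{l-1}p^l\le1/d$. ∎

## B PROOF OF LEMMA 3.1

Fix an agent and drop its index. The pilot consists of three independent samples, each with $\lceil T^{0.9}\rceil$ plays of every active intervention. All statements below hold with probability $1-o(1)$.

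**First sample.** Among weights in $[0,1]$ satisfying Assumption 2.1, let $\tilde\theta$ minimize the mean squared residual, summed over active $a$ and over nodes not fixed by $a$. This objective is a quadratic whose coefficients are averages of bounded variables. They lie within $T^{-0.42}$ of their expectations. Because $\eta_X$ has conditional mean zero, comparison with the true weights gives

$$\mathbb E_a\big[((\theta_X-\tilde\theta_X)\cdot\mathbf{Pa}(X))^2\big]\le T^{-0.4}\tag{4}$$

for every such $a$ and $X$.

**Second sample.** For $X$ not fixed by $a$, let $\phi_X(a)$ be the sample mean of $\mathbf{Pa}(X)$. Let $w_X(a)\in[0,1]$ be the total effect of $X$ on $Y$ under $\tilde\theta$, along paths that avoid fixed nodes. For a later play of $a$, define

$$O_X=X-\tilde\theta_X\cdot\big(\mathbf{Pa}(X)-\phi_X(a)\big).$$

For fixed nodes, set $\phi_X(a)$, $w_X(a)$ and $O_X$ to zero.

Substitute $X=\tilde\theta_X\cdot\mathbf{Pa}(X)+O_X-\tilde\theta_X\cdot\phi_X(a)$ along the graph. This gives the identity

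$$Y=c(a)+\sum_Xw_X(a)\,O_X,$$

with a known constant $c(a)$. On the other hand, for $X$ not fixed,

$$O_X=\theta_X\cdot\phi_X(a)+\eta_X+(\theta_X-\tilde\theta_X)\cdot\big(\mathbf{Pa}(X)-\phi_X(a)\big).\tag{5}$$

Take the mean of the last term over a new play. As a function of the second sample, it is centered and has variance at most $T^{-1.3}$, by (4). Chebyshev's inequality gives $|\mathbb E_aO_X-\theta_X\cdot\phi_X(a)|\le T^{-0.6}$. This proves (i).

**Third sample.** The $\eta_X$ are uncorrelated and have variance at most $\sigma^2$. By (4) and (5), the covariance $\Sigma_a$ of the vector $O$ satisfies $\Sigma_a\preceq(\sigma^2+o(1))I$. The third sample gives an estimate $\hat\Sigma_a=\Sigma_a+o(1)$, so $3\sigma^2I-\hat\Sigma_a\succeq\sigma^2I$.

In a batch, average $O$ over $n_a=\lceil n\pi(a)\rceil$ plays of $a$. Add independent Gaussian noise with covariance $(3\sigma^2I-\hat\Sigma_a)/n_a$. After scaling by $\sqrt{n_a}$, this noise smooths every test function with values in $[0,1]$ into one with uniformly bounded third derivatives. The vector $O$ is bounded. Lindeberg's replacement argument therefore shows that the result is within total variation $o(1)$ of $\mathcal N(\mathbb E_aO,\,3\sigma^2I/n_a)$.

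Changing the mean to $(\theta_X\cdot\phi_X(a))_X$ costs $o(1)$, since $\sqrt{n_a}\,T^{-0.6}\to0$. Multiply by $\sqrt{\pi(a)}/s$ and use $n\pi(a)/n_a\to1$. This proves (ii). ∎

## C PROOF OF LEMMA 3.2

In both kinds of pass, Markov's inequality and (2) give $\pi_m(\mathcal F_m)\le1/4$. We measure errors in units of $s\sqrt N$.

For the solo pass, (3) shows that the error at $a$ is $\langle\psi^W_m(a),g_m\rangle$. If $a$ is not flagged, this is a centered Gaussian of variance at most $4D$. The expected maximum square is at most $CD\Lambda$, as required.

For the joint pass, $\rho^2<D$ implies $M\ge N/2$. Write $x_m=(\tilde\mu_m-\bar\mu_m)/(s\sqrt N)$.

### THE DISCREPANCY OF THE TRUE PARAMETER

We claim that

$$\mathbb E\,\mathcal T(\theta)\le Cr\Lambda\,(M+Nv)=C\Lambda M\rho^2,\qquad v=rD\log(2r).\tag{6}$$

Fix a unit vector $\lambda\in\mathbb R^M$ and a selection $a_m\in\mathcal A_m\cup\{\emptyset\}$ for each agent. Set $\psi_m^W(\emptyset)=0$ and $\ell_m^W(\emptyset)=0$. Define

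$$Z_{\lambda,a}=\sup\Big\{\sum_m\lambda_m\langle\psi_m^W(a_m),g_m\rangle\ :\ \ell_m^W(a_m)\le9r\text{ for all }m\Big\}.$$

The tuple of zero subspaces is feasible, so $Z_{\lambda,a}\ge0$. By (2), this is the supremum of a Gaussian process whose standard deviations are at most $3\sqrt r$.

The squared canonical distance between $W$ and $W'$ is at most

$$\frac{2A}N\sum_X\sum_m\lambda_m^2\,\|P^W_{m,X}-P^{W'}_{m,X}\|_F^2.$$

Apply Lemma A.1 at every node and take the product of the covers. The metric entropy at scale $\epsilon$ is at most $CNv(\Lambda+\log^+(1/\epsilon))$. Dudley's bound gives $\mathbb EZ_{\lambda,a}\le C\sqrt{rNv\Lambda}$.

Let $\lambda$ range over a $1/2$-net of the sphere with at most $5^M$ points. Then $\sqrt{\mathcal T(\theta)}\le2\max_{\lambda,a}Z_{\lambda,a}$, and the maximum has at most $(5(A+1))^M$ terms. Each term is a $3\sqrt r$-Lipschitz function of $g$. Gaussian concentration and a union bound prove (6).

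### ACCURACY AT LOW LEVERAGE

Let $W^*_X=U_X+\operatorname{span}\{\hat\theta_{m,X}\}_m$, which has dimension at most $2r$. By (3),

$$x_m(a)=\langle\psi_m^{W^*}(a),F_m(\hat\theta_m-\theta_m)\rangle.$$

The true $\theta$ is feasible in Step 1, so

$$S:=\sum_m\max_{a:\ \ell_m^{W^*}(a)\le9r}x_m(a)^2\le2\mathcal T(\hat\theta)+2\mathcal T(\theta)\le4\mathcal T(\theta)+2.\tag{7}$$

### SOME CANDIDATE FLAGS ARE GOOD

Condition on the first batch. Draw $X_1,\dots,X_q$ independently and uniformly from $\mathcal V$. Let $W_i\in\mathcal N_{X_i}$ be a nearest point to $W^*_{X_i}$. Each summand in the definition of $\ell_m^{W^*}(a)$ lies in $[0,2A]$. Separating the sampling error from the covering error gives

$$\mathbb E\,\frac1M\sum_m\sum_a\big(\tilde\ell_m(a)-\ell_m^{W^*}(a)\big)^2\le\frac{2A(2A)^2}{q}+\frac{2(2A)^2}{(8A^2)^2}=\frac1{4A^2}.$$

Fix a list that achieves this bound. For all but $M/(4A^2)$ agents, $|\tilde\ell_m-\ell_m^{W^*}|\le1$ on all of $\mathcal A_m$. For these agents, every unflagged intervention has $\ell_m^{W^*}(a)\le9r$.

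Define $L(\mathcal F)=\sum_mf_{\mathcal A_m\setminus\mathcal F_m}(x_m)$. Each exceptional agent contributes at most $4A^2$ to this sum, so

$$\min_{\mathcal F\in\mathfrak F}L(\mathcal F)\le S+M.\tag{8}$$

### SELECTION AND CLIPPING

Let $\xi_m=(\check\mu_m-\bar\mu_m)/(s\sqrt N)$. Its coordinates are independent $\mathcal N(0,2A)$ variables, independent across agents and of the first batch. The objective in Step 3 is $\sum_mh_{\mathcal A_m\setminus\mathcal F_m}(x_m-\xi_m)$. By Lemma A.2, its conditional mean is within $M$ of $L(\mathcal F)$.

By Hoeffding's lemma, the expected largest deviation of the objective from its mean, over $\mathfrak F$, is at most $B_A\sqrt{2M\log(2|\mathfrak F|)}$. Moreover,

$$\log|\mathfrak F|\le q\big(\log N+Cv\log(16A^3)\big).$$

Since $M\ge N/2$, this deviation is at most $M$ once $N\ge N_0(A,D,r)$. By (8), the selected family $\hat{\mathcal F}$ satisfies

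$$\mathbb E\,L(\hat{\mathcal F})\le\mathbb ES+5M.\tag{9}$$

Clipping is $1$-Lipschitz, and its range has length $2A$ in our units. Hence the final error at $(m,a)$ is at most

$$\min\{|x_m(a)|,2A\}+(|\xi_m(a)|-A)_+.$$

Also, $\mathbb E\sum_a(|\xi_m(a)|-A)_+^2\le CA^2e^{-A/4}\le C$. The expected sum of the largest squared unflagged errors is therefore at most $2\,\mathbb EL(\hat{\mathcal F})+CM$. Equations (6), (7) and (9) complete the proof. ∎

## D PROOF OF THEOREM 4.1

**Elimination.** Let $E_{m,j}$ be the largest error of agent $m$'s estimates of $\mu_m$ at level $j$. Put

$$b_{m,j}=2E_{m,j}\,\mathbb 1\{2E_{m,j}>\epsilon_j\}.$$

If $2E_{m,j}\le\epsilon_j$, the best active intervention survives. In any case, the empirically best one survives, and it is at most $2E_{m,j}$ worse. So the smallest active gap grows by at most $b_{m,j}$.

Every survivor is within $\epsilon_j+2E_{m,j}$ of the previously best active intervention. By induction,

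$$\text{every survivor of level }j\text{ has gap at most }\ 2\epsilon_j+\sum_{i\ge j}b_{m,i}.\tag{10}$$

**Independent levels.** By Assumption 2.1, $Y-\mathbb EY$ is $\sigma\sqrt N$-sub-Gaussian under every intervention. The choice of $n_j$ gives

$$\mathbb Eb_{m,j}\le CA\epsilon_j(2A4^j)^{-4}\le C2^{-j}\epsilon_0.$$

We have $N\sigma^2\le T\epsilon_0^2$ and $2^J\ge2^{C_0}A$. So these levels last at most $T/4$ rounds in total, if $C_0$ and $T$ are large. Furthermore,

$$\sum_{j\ge J}An_j\cdot4\epsilon_j\le C\Lambda T\epsilon_0+O(1).$$

**Passing to model (1).** By (10), the largest active gap after level $J$ has expectation at most a constant, independent of $T$, times $T^{-1/2}$. Thus the pilot costs $o(\sqrt T)$.

The number of later batches does not depend on $T$. Given the outcome of level $J$, Lemma 3.1 couples the rest of the run with a run in model (1), except with probability $o(1)$. If the pilot or the coupling fails, the agents still play only active interventions. The exception therefore also costs $o(\sqrt T)$. We may assume that the pilot succeeds and that (1) holds exactly.

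**Collaborative levels.** In Algorithm 1, $\pi_m(\mathcal F_m)\le1/4$ implies that flagged interventions carry at most half of the weight. After $k$ passes, the total weight is at most $A(3/2)^k<2^k$. So no intervention is flagged in every pass, and the output is well defined.

We have $k\le C\Lambda$ and $s^2\le C\sigma^2k2^j/T$. Summing Lemma 3.2 over the $k$ passes and using Lemma 3.1(i),

$$\sum_m\mathbb EE_{m,j}^2\le C\Lambda^3\,2^j\,\frac{N\sigma^2}{T}\,M\rho^2+o(1/T)=CM2^j\epsilon_0^2+o(1/T).$$

Since $b_{m,j}\le4E_{m,j}^2/\epsilon_j$, it follows that $\sum_m\mathbb Eb_{m,j}\le CM\epsilon_0+o(T^{-1/2})$. Level $j$ lasts at most $T2^{-j}/8+O(1)$ rounds. Hence the whole schedule fits within $T$ rounds.

**Summation.** By (10), an intervention played at level $j$ has gap at most $4\epsilon_j+\sum_ib_{m,i}$. One played after level $0$ has gap at most $2\epsilon_0+\sum_ib_{m,i}$. Adding the contributions gives

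$$R(T)\le C(J+\Lambda)\,MT\epsilon_0+o(\sqrt T)\le C\Lambda^{5/2}\sigma M\rho\sqrt{NT}+o(\sqrt T).$$

This is the stated bound. Communication occurs only in the $Jk=O(\Lambda^2)$ passes, and solo passes need none. ∎

## E PROOF OF THEOREM 4.2

### THE INSTANCES

Let $d=D-1$ and $G=d^7$. The graph has three parts.

*Treatments.* There are $d$ parentless nodes $Z_1,\dots,Z_d$, equal to zero by default. Intervention $b\in[d]$ is $do(Z_b=1)$.

*Switching networks.* A switch consists of two noiseless nodes that either copy or swap two inputs. Each of them has weights $(1,0)$ or $(0,1)$, and thus two clusters. The $\binom d2$ switches of a bubble-sort network can realize any permutation of $d$ lines. We attach $G$ such networks to the treatments. For agent $m$, network $g$ realizes a permutation $h_{m,g}$. Under intervention $b$, exactly its output $h_{m,g}(b)$ equals one.

*A chain.* Let $n$ be the largest multiple of $G$ with $n+d^2G+d+1\le N$. For large $N_1$, we have $n\ge N/2$. Split the nodes $X_1,\dots,X_n$ into $G$ equal groups, and let $Y=X_n$. With $X_0=0$, set

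$$X_j=(1-2\sigma)X_{j-1}+2\sigma B_j .$$

For $j$ in group $g$, the variable $B_j$ is Bernoulli with mean

$$\sum_{v\in[d]}\big(\tfrac12+\delta\,s_{m,j}\,\zeta_{j,v}\big)\cdot(\text{output $v$ of network }g),$$

where $s_{m,j}$ and $\zeta_{j,v}$ are signs. We take $T$ large enough that the $\delta$ chosen below is at most $1/4$. Any remaining nodes are isolated.

Each $X_j$ is a linear mechanism with at most $D$ parents and two clusters, indexed by $s_{m,j}$. Its noise is centered in an interval of length $2\sigma$, so it is $\sigma$-sub-Gaussian. All variables lie in $[0,1]$. Assumption 2.1 holds because $\sum_j2\sigma(1-2\sigma)^{n-j}\le1$.

Draw the permutations $h_{m,g}$, the signs $\zeta_{j,v}$, and hidden interventions $a_m\in[d]$ independently and uniformly. Set $s_{m,j}=\zeta_{j,h_{m,g}(a_m)}$. When agent $m$ plays $b$, the mean of $B_j$ is

$$\tfrac12+\delta\,\zeta_{j,h_{m,g}(a_m)}\,\zeta_{j,h_{m,g}(b)}.\tag{11}$$

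We give the permutations to the algorithm. Its remaining observations are then equivalent to the $B_j$.

The total effect of each $X_j$ is at least $(1-1/N)^N\ge1/4$. Fix $m$. With probability at least $1-de^{-n/8}\ge0.99$, for every $b\ne a_m$ the two signs in (11) differ at $n/4$ or more nodes. On this event,

$$\mu_m(a_m)-\mu_m(b)\ge\sigma\delta n/4\qquad\text{for all }b\ne a_m.\tag{12}$$

Put $M'=\max\{M,N\}$ and $\tau=T\delta^2$. First choose $\tau=c_0d/M'$, for a small absolute constant $c_0$. We show that agent $m$ cannot identify $a_m$, even if all the other hidden interventions are revealed.

### THE OTHER AGENTS CANNOT FOCUS IN MANY GROUPS

When agent $m'\ne m$ plays $b\neq a_{m'}$, say that it *requests* the ordered pair $(h_{m',g}(a_{m'}),h_{m',g}(b))$ in each group $g$. By (11), it then observes a noisy copy of the corresponding product of signs, at every node of that group. Playing $a_{m'}$ reveals nothing.

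Let $Q=\lceil8M'T/d^2\rceil$. Call a group *overloaded* if some pair in it is requested more than $Q$ times.

**Claim.** With probability at least $0.99$ over the permutations and the other hidden interventions, no sequence of plays overloads $d^3$ groups.

Fix $d^3$ groups and one pair in each. Let $K_{m'}$ be the largest number of these pairs that a single intervention of agent $m'$ requests. For a fixed intervention, this number is binomial with $d^3$ trials and success probability $1/(d(d-1))$. Hence $\mathbb E\,2^{K_{m'}}\le de^{2d}\le e^{3d}$, and the $K_{m'}$ are independent.

Requesting every chosen pair more than $Q$ times forces $\sum_{m'}K_{m'}>8M'd$. This has probability at most $e^{3dM}2^{-8M'd}\le e^{-2Nd}$. A union bound over at most $(Gd^2)^{d^3}$ choices proves the claim for $N\ge N_1(D)$.

From now on, condition on the permutations and the other hidden interventions, and assume that the event in the claim holds.

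### REPLACING THEIR DATA BY FIXED LISTS

For each chain node $j$ and ordered pair $u\ne v$, draw a list of $Q$ Bernoulli variables with mean $\frac12+\delta\zeta_{j,u}\zeta_{j,v}$. Serve the other agents' requests from these lists. When a group becomes overloaded, *open* it: reveal all its signs, and use them to simulate its later samples. This reproduces the law of the original run. At most $nd^{-4}$ nodes are ever opened.

Consider the augmented transcript. It consists of all the lists, given at the start, followed by agent $m$'s observations, the opened signs and all internal randomness, in order of occurrence. Let $\mathbb P_a$ be its law when $a_m=a$. Let $\mathbb P_0$ be its law when agent $m$'s variables $B_j$ are replaced by fair coins.

Let $\nu_j$ be the posterior of $\zeta_j$ given the lists, and define

$$q_j(a,b)=\mathbb E_{\nu_j}\big[\zeta_{j,h_{m,g}(a)}\,\zeta_{j,h_{m,g}(b)}\big].$$

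For large $T$, we have $4\delta^2\cdot2Q\le128c_0/d\le1/(2d)$. Lemma A.3 gives $\mathbb E\,q_j(a,b)^2\le1/d$ for $a\ne b$.

For each $b$, the variables $\frac1d\sum_aq_j(a,b)^2$ are independent across $j$. They lie in $[0,1]$ and have mean at most $2/d$. Since $n\ge d^3$, a second-moment bound gives

$$\mathbb E\max_b\ \frac1d\sum_{a}\sum_jq_j(a,b)^2\le\frac{2n}d+\sqrt{dn}\le\frac{3n}d.\tag{13}$$

### THE AGENT'S OWN OBSERVATIONS

Under $\mathbb P_0$, the sign vectors of unopened nodes are conditionally independent given the transcript so far, with laws $\nu_j$. Under $\mathbb P_a$, they are conditionally independent with laws proportional to $L_j\nu_j$. Here $L_j$ is the likelihood ratio of agent $m$'s past observations at node $j$.

Let $S_{j,t}\in\mathbb R^d$ have as coordinate $b$ the sum of $2B_j-1$ over the agent's plays of $b$ up to time $t$. We have $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$. So at all times, for all signs and all $a$,

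$$|\log L_j|\le z_j:=2\delta\sqrt d\,\max_t\|S_{j,t}\|_2+4\tau.$$

Under $\mathbb P_0$, the process $S_{j,t}$ is a martingale with increments of norm one. Burkholder's inequality gives $\mathbb E_0z_j^4\le C(d\tau)^2$.

We now apply the chain rule to $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)$. Only three kinds of step contribute.

1. *Playing $b$, at an unopened node.* Tilting by $L_j$ changes the mean of a sign by at most $4z_j$. Also, $\mathrm{kl}(\frac12,\frac12+\delta y)\le4\delta^2y^2$ for $|y|\le1$. The contribution is at most $8\delta^2(q_j(a,b)^2+16z_j^2)$.
2. *Any play, at an opened node.* The contribution is at most $4\delta^2$.
3. *Opening node $j$.* The contribution is $\log\mathbb E_{\nu_j}L_j-\mathbb E_{\nu_j}\log L_j$, which is at most $z_j^2/2$ by Hoeffding's lemma.

Average over $a$. Use (13) for the first kind of step, and the Cauchy–Schwarz inequality over the opened nodes for the third. This yields

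$$\frac1d\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le C\Big(\frac{n\tau}d+nd\tau^2+\frac{n\tau}{d^4}+\frac{n}{d^2}\,d\tau\Big)\le C\frac{n\tau}d\le Cc_0 .$$

The second inequality uses $d^2\tau\le d^3/N\le1$, and the last uses $n\le M'$.

### THE REGRET

Choose $c_0$ so that this average is at most $0.02$. By Pinsker's inequality, in every round,

$$\frac1d\sum_a\mathbb P_a\big(a_m(t)=a\big)\le\frac1d+0.1\le0.6 .$$

Account for the events in the claim and in (12). In every round, agent $m$ has gap at least $\sigma\delta n/4$ with probability at least $0.38$. Summing over agents and rounds, the Bayes regret is at least

$$c\,\sigma Mn\sqrt{T\tau}\ \ge\ c'\sigma\sqrt{NT}\cdot M\sqrt{ND/M'}.\tag{14}$$

Next choose $\tau=c_0/n$ instead, and reveal all the signs $\zeta$ at the start. The other agents' data then carry no information about $a_m$, and $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4n\tau=4c_0$. The same conclusion gives Bayes regret at least $c\,\sigma M\sqrt{NT}$.

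The larger of these two bounds is at least half their sum. Since

$$M+M\sqrt{ND/M'}\ \ge\ \min\{M\sqrt D,\ M+\sqrt{NDM}\},$$

the first statement of the theorem follows.

### ALLOWING EVERY SINGLE-NODE INTERVENTION

Add a new noiseless target $Y=\frac12\sum_bZ_b+\frac14X_n$. It has $D$ parents, and Assumption 2.1 still holds. The gaps in (12) shrink by a factor of four. Every intervention on a non-treatment node has gap at least $1/4$.

An algorithm whose Bayes regret is $O(\sqrt T)$ plays such interventions only $O(\sqrt T)$ times in expectation. Replace their outcomes by outcomes generated with $\delta=0$, which can be simulated from the permutations alone. Each replacement costs divergence at most $Cn\delta^2=O(1/T)$. The law of the whole run therefore changes by $o(1)$ in total variation.

The modified algorithm obtains information only from treatments. The bound on the probability of playing $a_m$ thus holds up to $o(1)$, and both regret bounds follow with smaller constants. ∎
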